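\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title[Non-even kernels on the Sierpinski gasket]{Empirical Laplacians with non-even kernels on the Sierpinski gasket: a continuum of walk dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which operator a Laplacian eigenmap approximates when the data lie on a fractal and the edge weights are not symmetric. For i.i.d.\ uniform points $X_j$ of the Sierpinski gasket and $\alpha=\log_23$, let
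\begin{equation*}
D_{\epsilon,n}f(x)=\frac1{n\epsilon^{\alpha+\beta}}\sum_{j=1}^nK\Bigl(\frac{x-X_j}{\epsilon}\Bigr)\bigl(f(X_j)-f(x)\bigr).
\end{equation*}
The kernel $K\geq0$ is bounded, compactly supported, bounded below near the origin and invariant under rotation by $2\pi/3$. In the plane, all such kernels lead to the ordinary Laplacian. We prove that on the gasket $K$ selects a number $p=1-q\in(0,1)$, an operator $\Delta_p$ and an exponent
\begin{equation*}
\beta=\log_2\frac{2(1+pq)}{1-2pq}.
\end{equation*}
Along $\epsilon=2^{-M}$ the expectation of $D_{\epsilon,n}$ converges, together with its eigenvalues and eigenspaces, to a multiple of $\Delta_p$. For Lipschitz $K$ the same holds almost surely for $D_{\epsilon,n}$ when $n\epsilon^{\alpha+2\beta}/\log n\to\infty$. Kigami's Laplacian is the case $p=1/2$. We show that every $p\in(0,1)$, and hence every walk dimension $\beta\in(1,\log_25]$, is produced by some smooth kernel of this class.
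\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Laplacian eigenmap~\cite{BN03} represents points $X_1,\dotsc,X_n$ by the low eigenvectors of a graph Laplacian with weights $K((X_i-X_j)/\epsilon)$. The kernel $K$ is chosen by the user. One would therefore like to know how much of the output reflects the geometry of the data and how much reflects this choice.

In smooth spaces the kernel plays a limited role. Gin\'e--Koltchinskii~\cite{GK06} and Belkin--Niyogi~\cite{BN08} obtained the Laplace--Beltrami operator from Gaussian weights. Akwei--Rogers--Teplyaev~\cite{ART} proved pointwise limit theorems for general kernels, which need not be even. At an interior point their cancellation hypothesis holds for all test functions if
\begin{equation}\label{eq:cancel}
\int_{\mathbb R^d}K(-t)\,t\,dt=0.
\end{equation}
The normalization is then always $\epsilon^{-d-2}$, and the limit sees only the second moments of $K$. Other continuum limits for directed graphs, in which the asymmetry of the weights becomes a drift, are studied in~\cite{YCO,DBK}.

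The work~\cite{ART} is motivated by eigenmaps on less regular spaces, and the related paper~\cite{AAB} takes the Sierpinski gasket $S$ as its model fractal. There the expected limit is Kigami's Laplacian~\cite{Kig}, whose diffusion has walk dimension $\log_25$~\cite{BP}. Section~6 of~\cite{AAB} recovers this operator by averaging over cells, and gives conjectures and numerical evidence for eigenmaps. Homogenization theory suggests that the kernel should matter even less on $S$ than in the plane: for symmetric conductances, microscopic anisotropy and disorder survive only as a constant factor~\cite{Koz,BHHW,KK}. See~\cite{CCQ} for recent work on the carpet.

Our purpose is to show that this picture fails for non-even kernels, and to find what replaces it. Identify $\mathbb R^2$ with $\mathbb C$ and put $\omega=e^{2\pi i/3}$. We call a Borel function $K\geq0$ \emph{admissible} if it is bounded, has compact support, is bounded below by a positive constant near $0$, and satisfies $K(\omega t)=K(t)$. Such a kernel obeys~\eqref{eq:cancel} and has isotropic second moments, so for uniform sampling in the plane the limit in~\cite{ART} is a multiple of the ordinary Laplacian.

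Let $\mu$ be the normalized Hausdorff measure on $S$, which has dimension $\alpha=\log_23$, and let the $X_j$ be i.i.d.\ with law $\mu$. For an exponent $\beta$ to be determined, the empirical and averaging operators are
\begin{align}
D_{\epsilon,n}f(x)&=\frac1{n\epsilon^{\alpha+\beta}}\sum_{j=1}^nK\Bigl(\frac{x-X_j}{\epsilon}\Bigr)\bigl(f(X_j)-f(x)\bigr),\label{eq:emp}\\
D_{\epsilon}f(x)&=\frac1{\epsilon^{\alpha+\beta}}\int_SK\Bigl(\frac{x-y}{\epsilon}\Bigr)\bigl(f(y)-f(x)\bigr)\,d\mu(y).\label{eq:av}
\end{align}
For admissible $K$ and $\epsilon=2^{-M}\to0$ we prove the following.
\begin{itemize}
\item There is a number $p=p(K)\in(0,1)$ such that, with $q=1-p$ and
\begin{equation}\label{eq:beta}
2^\beta=\tau:=\frac{2(1+pq)}{1-2pq},
\end{equation}
the resolvents, eigenvalues and eigenspaces of $D_\epsilon$ converge to those of a multiple of an explicit operator $\Delta_p$ (Theorem~\ref{thm:main}).
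\item If $K$ is Lipschitz and $n\epsilon^{\alpha+2\beta}/\log n\to\infty$, the same is true of $D_{\epsilon,n}$ almost surely (Corollary~\ref{cor:sample}).
\item Kernels that are even, or have the mirror symmetry of $S$, give $p=\frac12$ and Kigami's Laplacian (Lemma~\ref{lem:cont}).
\item Every $p\in(0,1)$ comes from some smooth admissible kernel (Theorem~\ref{thm:range}).
\end{itemize}
Thus, with the space and the sampling measure fixed, the kernel alone can place the walk dimension anywhere in $(1,\log_25]$. When $pq<\frac15$ the walk dimension is below the Euclidean value $2$.

The cause is the behavior of the random walk at a point where two large cells meet. An edge of length $\epsilon$ can pass from one cell to the other without passing through that point, and if $K$ is not even these edges may favor one of the cells. The resulting odds $p:q$ do not tend to $1:1$ as the cells grow. They are present at every scale, and so they change the exponent.

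Non-symmetric diffusions on $S$ that are invariant under rotations but not reflections were constructed by Kumagai~\cite{Kum}, under the name of $p$-stream diffusions, and characterized by Heck~\cite{Heck}. Our limits are of this type. We borrow the name and claim no novelty for the operators themselves, though we use our own parametrization and derive the facts we need. What is new, to our knowledge, is that they are exactly the limits of the convolution operators~\eqref{eq:av} with admissible kernels.

In Section~\ref{sec:approx} we define $\Delta_p$ and deduce the convergence theorems from a proposition about the walk near one vertex. That proposition is proved in Section~\ref{sec:junction} by renormalization, with no assumption that the asymmetry is small. In Section~\ref{sec:range} we show that rare long edges move $p$ by a definite amount, from which Theorem~\ref{thm:range} follows. We do not treat kernels without rotation invariance or non-uniform sampling, and we do not claim that the condition on $n$ is sharp.

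\section{Approximation of the stream Laplacians}\label{sec:approx}

Let $S$ have corners $0,1,e^{i\pi/3}$, labelled $0,1,2\in\mathbb Z/3$. It is a union of $3^k$ translates of $2^{-k}S$, the \emph{cells of generation $k$}. Their corners inherit the labels and form the set $V_k$. Each point of $V_k\setminus V_0$ is a \emph{junction}. It lies in exactly two of these cells, and for some $i$ it has label $i+1$ in one, called its \emph{left} cell, and label $i$ in the other, called its \emph{right} cell. Any two such pairs of cells differ by a translation and a rotation by a power of $\omega$. Disjoint cells of generation $k$ are at distance at least $\frac{\sqrt3}2\,2^{-k}$.

\begin{definition}\label{def:stream}
Let $0<p<1$ and $q=1-p$. The \emph{$p$-stream walk} on $V_k$ first chooses a cell of generation $k$ containing its position. At a junction it takes the left cell with probability $p$ and the right cell with probability $q$. It then moves from corner $i$ of that cell to corner $i+1$ with probability $q$, and to corner $i-1$ with probability $p$. Let $\mathcal L_k$ be its transition operator minus the identity. For $u,g\in C(S)$ we write $\Delta_pu=g$ if
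\begin{equation*}
\max_{v\in V_k}|\tau^k\mathcal L_ku(v)-g(v)|\to0\quad\text{as }k\to\infty.
\end{equation*}
\end{definition}

For $p=\frac12$ we have $\tau=5$, and $\Delta_p$ is a multiple of Kigami's Laplacian with Neumann boundary conditions. For $p\neq\frac12$ the walks are not reversible. We will also need the number
\begin{equation*}
r=\frac{1-pq}{1+pq}<1,\qquad\text{which satisfies}\qquad r\tau=1+\frac1{p^2+q^2}>2.
\end{equation*}

The operators~\eqref{eq:emp} and~\eqref{eq:av} act on the space $B(S)$ of bounded Borel functions, with the supremum norm $\|\cdot\|$.

\begin{definition}\label{def:spec}
Operators $A_M$ on $B(S)$ \emph{converge spectrally} to an operator $A$ on $C(S)$ with compact resolvent if the following hold.
\begin{enumerate}
\item[(i)] $(\lambda-A_M)^{-1}f\to(\lambda-A)^{-1}f$ uniformly, for all $\lambda>0$ and $f\in C(S)$.
\item[(ii)] Any circle that avoids the spectrum of $A$ avoids that of $A_M$ for large $M$. The Riesz projections of $A_M$ for this circle converge strongly on $C(S)$ to that of $A$, and eventually have the same rank.
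\end{enumerate}
\end{definition}

In particular, the eigenvalues converge with their algebraic multiplicities, no other spectrum remains in a bounded region, and the generalized eigenspaces converge in the supremum norm.

\begin{theorem}\label{thm:main}
For every admissible $K$ there are $p=p(K)\in(0,1)$ and $c_K>0$ with the following property. The operator $\Delta_p$ has compact resolvent, and if $\beta$ is given by~\eqref{eq:beta} then $D_\epsilon$ converges spectrally to $c_K\Delta_p$ as $\epsilon=2^{-M}\to0$.
\end{theorem}

Replacing $K$ by $K(2^j\cdot)$ only shifts $M$ and changes $c_K$, so we may assume that $K$ is supported in $B(0,\frac12)$. We dilate $S$ to $S_M=2^MS$. A cell of side $2^m$ is called an \emph{$m$-cell}, and $\mu$ is rescaled so that $0$-cells have mass one. Then $D_\epsilon$ becomes $\tau^ML$, where
\begin{equation*}
Lu(x)=\int_{S_M}K(x-y)\bigl(u(y)-u(x)\bigr)\,d\mu(y)
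\end{equation*}
generates a jump process $Y$.

The three $0$-cells at the corners of an $m$-cell are its \emph{ports}. If $v$ is a corner of an $m$-cell, its \emph{zone} $Z_v$ is the union of the one or two ports containing $v$, and $U_v$ is the union of the $m$-cells containing $v$. By the support assumption, a jump between different $m$-cells starts and ends in a single zone. A point shared by two $0$-cells matters only as a starting point, and may be assigned to either. An \emph{$m$-step from $v$} is the path of $Y$ from a point of $Z_v$ until it enters the zone of another corner of an $m$-cell. It stays in $U_v$.

The proof of the theorem rests on the next result, which is established in Section~\ref{sec:junction}. Here and in that section, $C$ and $c$ denote positive constants depending only on $K$.

\begin{prop}\label{prop:step}
There are $p\in(0,1)$ and $s>0$ such that the following hold for $2\leq m\leq M$, uniformly in $M$, in the cell or vertex, and in the starting point.
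\begin{enumerate}
\item[(a)] As $m\to\infty$, the law of the vertex reached by an $m$-step tends to the law of a step of the $p$-stream walk, and the mean duration of the $m$-step is $(s+o(1))\tau^m$.
\item[(b)] From any point of an $m$-cell, the mean time to reach its ports is at most $C\tau^m$, and at most $2s\tau^m$ if $m$ is large.
\item[(c)] Let $Q'$ be an $m$-cell in an $(m+1)$-cell $Q$. From any point of $Q'$, with probability at least $c$, the first port of $Q$ to be reached is the one contained in $Q'$.
\item[(d)] For bounded real $u$,
\begin{equation*}
\osc_{Z_v}u\leq Cr^m\bigl(\osc_{U_v}u+\tau^m\sup|Lu|\bigr),
\end{equation*}
where the supremum is over $U_v$ with the ports at its other corners removed.
\end{enumerate}
\end{prop}

We also use the theory of collectively compact operators, which was applied to graph Laplacians at fixed bandwidth in~\cite{vLBB}.

\begin{theorem}[{\cite[Chapter 4]{Ans}}]\label{thm:ans}
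Suppose that $T_M\to T$ strongly on a Banach space and that the union of the images of the unit ball under the $T_M$ is relatively compact. Take a circle in the resolvent set of $T$ that has $0$ in its exterior. Then for large $M$ the resolvents of $T_M$ exist and are uniformly bounded on this circle. The corresponding Riesz projections converge strongly to that of $T$, and eventually have the same rank.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda>0$, $f\in C(S)$ and $u_\epsilon=(\lambda-D_\epsilon)^{-1}f$. Since $D_\epsilon$ is a Markov generator, $\lambda\|u_\epsilon\|\leq\|f\|$ and $\|D_\epsilon u_\epsilon\|\leq2\|f\|$. By Lemma~\ref{lem:holder} below, every subsequence of $(u_\epsilon)$ has a further subsequence converging uniformly to some $u$ with $\|u\|_{C^\gamma}\leq C_\lambda\|f\|$. Along it, $D_\epsilon u_\epsilon\to g:=\lambda u-f$ uniformly.

Fix $k$ and $v\in V_k$, and apply Dynkin's formula to an $(M-k)$-step from $v$. On the scale of $S$ the zones shrink to points, so Proposition~\ref{prop:step}(a) gives
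\begin{equation}\label{eq:consistent}
|\tau^k\mathcal L_ku(v)-sg(v)|\leq s\sup_{|x-v|\leq2^{-k}}|g(x)-g(v)|.
\end{equation}
Hence $(\lambda-c_K\Delta_p)u=f$ with $c_K=1/s$. By the maximum principle for $\mathcal L_k$, any solution of this equation satisfies $\lambda\max_{V_k}|u|\leq\|f\|+o(1)$, so the solution is unique. This proves~(i) of Definition~\ref{def:spec}, and shows that the resolvent maps $C(S)$ boundedly into $C^\gamma(S)$ and is compact.

For~(ii), take $\lambda>0$ outside the given circle. Let $\Pi_k$ be the interpolation operator which keeps the values on $V_k$ and is affine on each cell of generation $k$. Put
\begin{equation*}
R_M=(\lambda-D_\epsilon)^{-1},\qquad T_M=\Pi_MR_M.
\end{equation*}
Lemma~\ref{lem:holder} shows that $\|R_M-T_M\|\to0$ and that the $T_M$ are uniformly bounded from $B(S)$ to $C^\gamma(S)$. So Theorem~\ref{thm:ans} applies on $C(S)$ to the image of our circle under $z\mapsto(\lambda-z)^{-1}$. Since $T_M$ has range in $C(S)$, the formula
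\begin{equation*}
(z-T_M)^{-1}=z^{-1}\bigl(1+(z-T_M)^{-1}T_M\bigr)
\end{equation*}
extends the uniform resolvent bound to $B(S)$ without changing the range of the Riesz projection. It follows that the Riesz projections of $R_M$ and $T_M$ differ by $o(1)$ in norm, which proves~(ii).
\end{proof}

\begin{lemma}\label{lem:holder}
There is $\gamma\in(0,1)$ such that for all $u\in B(S)$ and $x,y\in S$,
\begin{equation*}
|u(x)-u(y)|\leq C(|x-y|+\epsilon)^\gamma\bigl(\|u\|+\|D_\epsilon u\|\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Work on $S_M$, with $u$ real, $|u|\leq1$ and $|Lu|\leq\tau^{-M}$. Let $o_m$ be the largest oscillation of $u$ on an $m$-cell. Take $Q'\subset Q$ as in Proposition~\ref{prop:step}(c). By~(b), for $x\in Q'$ the value $u(x)$ is within $C\tau^{m-M}$ of an average of $u$ over the ports of $Q$. By~(c) this average gives weight at least $c$ to the port in $Q'$, and~(d) bounds the oscillation on that port. Therefore
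\begin{equation*}
o_m\leq(1-c+Cr^m)\,o_{m+1}+C\tau^{m-M}\qquad(2\leq m<M).
\end{equation*}
Since $\sum r^m<\infty$, iteration gives $o_m\leq C2^{-\gamma(M-m)}$ for some $\gamma\in(0,1)$. Finally, two points at distance less than $2^{m-1}$ lie in equal or touching $m$-cells.
\end{proof}

\begin{cor}\label{cor:sample}
Let $K$ be admissible and Lipschitz, and let $p,c_K,\beta$ be as in Theorem~\ref{thm:main}. If $\epsilon_n=2^{-M(n)}\to0$ and $n\epsilon_n^{\alpha+2\beta}/\log n\to\infty$, then almost surely $D_{\epsilon_n,n}$ converges spectrally to $c_K\Delta_p$. In any fixed disc and for large $n$, its eigenvalues and the restrictions of its generalized eigenfunctions to the sample are those of the $n\times n$ graph Laplacian.
\end{cor}

\begin{proof}
Write $D=D_\epsilon$, $D_n=D_{\epsilon,n}$ and $K_\epsilon(x,y)=3^MK(2^M(x-y))$. Let $P$ and $P_n$ be the integral operators with kernel $K_\epsilon$ with respect to $\mu$ and to the empirical measure $\mu_n$. Put $d=P1$ and $d_n=P_n1$. Then $c\leq d\leq C$, and
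\begin{equation*}
D=\tau^M(P-d),\qquad D_n=\tau^M(P_n-d_n).
\end{equation*}
The hypothesis says that $\eta_n=(3^M\log n/n)^{1/2}$ is $o(\tau^{-M})$.

Let $h$ be one of the functions $1$, $1/d$ and $3^{-M}K_\epsilon(\cdot,z)/d$, where $z\in S$. The variable $K_\epsilon(x,X_1)h(X_1)$ and its variance are bounded by $C3^M$, and it is Lipschitz in $(x,z)$ with a constant polynomial in $n$. Apply Bernstein's inequality on a net of polynomial size, and then the Borel--Cantelli lemma. Almost surely, for large $n$, we get $\|(P_n-P)h\|\leq C\eta_n$ for all these $h$. In the same way $\mu_n(B(x,\epsilon))\leq C3^{-M}$ for all $x$. Integrating in $z$, where only $|z-x|\leq\epsilon$ contributes, we obtain
\begin{equation}\label{eq:bern}
\|d_n-d\|+\|(P_n-P)d^{-1}P\|+\|(P_n-P)d^{-1}P_n\|=o(\tau^{-M}).
\end{equation}

If $\|u\|+\|D_nu\|\leq1$ then $u=d^{-1}P_nu+O(\tau^{-M})$. So~\eqref{eq:bern} gives $\|(D_n-D)u\|\leq C$, and Lemma~\ref{lem:holder} holds with $D_n$ in place of $D$.

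Next let $f\in C(S)$, $u=(\lambda-D)^{-1}f$ and $g=Du$. Then $u=d^{-1}Pu-\tau^{-M}g/d$, so
\begin{equation*}
(D_n-D)u=-(P_n-P)(g/d)+o(1).
\end{equation*}
The right side tends to zero uniformly, because $g$ converges uniformly to a continuous function and $(P_n-P)(1/d)\to0$. As $D_n$ is a Markov generator, $(\lambda-D_n)^{-1}f-u\to0$. The last part of the proof of Theorem~\ref{thm:main} now applies to $D_n$.

The functions vanishing on the sample form an invariant subspace, on which $D_n$ is multiplication by $-\tau^Md_n\leq-c\tau^M$. The operator induced on the quotient is the graph Laplacian. This gives the last assertion.
\end{proof}

A non-self-adjoint operator with compact resolvent can have very few eigenvalues. The next result rules this out. It shows in particular that the smallest non-zero eigenvalue of $L$ has modulus comparable to $\epsilon^\beta$, so that no other exponent could be used in~\eqref{eq:av}.

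\begin{prop}\label{prop:eig}
In Theorem~\ref{thm:main}, zero is a simple eigenvalue of $\Delta_p$, and there are infinitely many other eigenvalues.
\end{prop}

\begin{proof}
Let $B=t(t-c_K\Delta_p)^{-1}$, which is a positive contraction. If $\Delta_pu=0$ then~\eqref{eq:consistent} gives $\mathcal L_ku=0$ for all $k$, so $u$ is constant. A contraction has no Jordan block at $1$, so zero is simple.

Now take $t=\tau^k$. For $v\in V_k$ choose a continuous $h_v:S\to[0,1]$ which is $1$ on the cells of generation $k+1$ at $v$ and vanishes outside the cells of generation $k$ at $v$. Consider the process generated by $D_\epsilon$, with $\epsilon$ small. By Proposition~\ref{prop:step}(a),(b), from any point of the support of $h_v$ it reaches $Z_v$ by time $C/t$ with probability at least $c$. The duration of an $(M-k-1)$-step from $v$ has mean at least $c/t$. Its second moment is at most $C/t^2$, because the mean remaining duration is always at most $C/t$. The strong Markov property and Theorem~\ref{thm:main} now give
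\begin{equation*}
Bf\geq c\,Bf(v)\,h_v\quad(f\geq0),\qquad Bh_v(v)\geq c,
\end{equation*}
with $c$ independent of $k$. Choose at least $c3^k$ vertices for which the $h_v$ have disjoint supports, and put $B'f=c\sum_vBf(v)h_v$. Then $0\leq B'\leq B$, and $\tr (B')^N\geq c^{2N+1}3^k$ for every $N\geq1$.

Since $B$ maps into $C^\gamma$, we have $\|B-\Pi_jB\|\leq C_t2^{-\gamma j}$, while $\Pi_j$ has rank $O(3^j)$. So for a fixed $N>\alpha/\gamma$ the approximation numbers of $B^N$ are summable. An operator $T$ with this property is nuclear, and its trace is the sum of its eigenvalues~\cite[Section 4.a]{Kon}. On $C(S)$ this trace equals $\lim_j\tr(\Pi_jT)$, so it respects the order of positive operators. Hence $\tr B^N\geq c^{2N+1}3^k$. The eigenvalues of $B$ have modulus at most one, so $\Delta_p$ has at least $c^{2N+1}3^k$ eigenvalues, counted with multiplicity. Let $k\to\infty$.
\end{proof}

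\section{The walk at a junction}\label{sec:junction}

This section proves Proposition~\ref{prop:step}. We begin with a nearest-neighbor computation, which explains why the same number $p$ governs both choices in Definition~\ref{def:stream}.

\begin{lemma}\label{lem:decim}
Modify the $p$-stream walk on $V_1$ so that, inside the chosen cell, it moves from corner $i$ to $i+1$ with probability $a$ and to $i-1$ with probability $b=1-a$. Start it at corner $0$ of $S$. Write $r'a'$ and $r'b'$, with $a'+b'=1$, for the probabilities that its next visit to $V_0$ is at corner $1$ and at corner $2$. Put $\xi=a-b$, $\xi'=a'-b'$ and $\zeta=q-p$. Then
\begin{equation}\label{eq:mobius}
\frac{\xi'-\zeta}{3+\xi'\zeta}=\frac{3+\xi\zeta}{5-\xi\zeta}\cdot\frac{\xi-\zeta}{3+\xi\zeta},
\qquad\text{where}\quad 0<\frac{3+\xi\zeta}{5-\xi\zeta}\leq\frac{3+|\zeta|}{5-|\zeta|}<1.
\end{equation}
If $a=q$ then $a'=q$ and $r'=r$.
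\end{lemma}

\begin{proof}
Give corner $k$ of $S$ the value $\omega^k$ and extend harmonically. By rotation invariance, the junction between the cells at corners $k$ and $k+1$ gets a value $y\omega^k$, where
\begin{equation*}
y=p(a\bar\omega y+b)+q(a\omega+b\omega y).
\end{equation*}
Using $a^2+b=b^2+a=1-ab$ we find
\begin{equation*}
r'(a'\omega+b'\bar\omega-1)=(a+b\bar\omega)y-1=\frac{(1-ab)(q\omega+p\bar\omega-1)}{1-pa\bar\omega-qb\omega}.
\end{equation*}
Equivalently,
\begin{equation*}
r'\,\frac{\sqrt3-i\xi'}{\sqrt3-i\zeta}=\frac{4(1-ab)}{5-\xi\zeta+i\sqrt3(\xi-\zeta)}.
\end{equation*}
Comparing arguments gives~\eqref{eq:mobius}. Taking $\xi=\zeta$ gives the last statement.
\end{proof}

It follows that the $p$-stream walk on $V_{k+1}$, recorded each time it reaches a different point of $V_k$, is the $p$-stream walk on $V_k$. Each visit of the coarser walk to a vertex corresponds on average to $1/r$ visits of the finer one.

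We now set up the analogous reduction for $Y$. For $m\geq2$ consider the process on $S_m$. Denote the ports at corners $0,1,2$ by $\Omega^0,\Omega^+,\Omega^-$, and let $H$ be the entrance time of their union. For $x\in\Omega^0$ and $\sigma\in\{0,+,-\}$ put
\begin{align*}
J_m^\sigma(x,\cdot)&=\int K(x-y)\,\PP_y(Y_H\in\cdot\cap\Omega^\sigma)\,d\mu(y),\\
T_m(x)&=1+\int K(x-y)\,\E_yH\,d\mu(y).
\end{align*}
So $J_m^\sigma$ is the rate of excursions from $x$ that end in $\Omega^\sigma$, and $T_m$ converts time spent at $x$ into mean total time. The \emph{escape rates} are
\begin{equation*}
E_m^\pm(x)=J_m^\pm(x,\Omega^\pm),\qquad E_m=E_m^++E_m^-,\qquad e_m=\int_{\Omega^0}E_m\,d\mu.
\end{equation*}
Because $K$ is rotation invariant, the same objects describe every port of every $m$-cell. We transfer them there by the appropriate rotation and translation, without changing notation.

Observe an $m$-step only while it is in its initial zone $Z$. The result is a jump process with generator $G_m-E_m$. Here $G_m$ is the conservative generator consisting of the jumps $J^0_m$ in each port and, at a junction, the direct jumps between the two ports. Let $\Gamma_x$ be the expected occupation measure of this killed process started at $x$. We write $\Gamma_x(\chi)$ for the integral of $\chi$, and put $t_x=\Gamma_x(1)$. Then $\Gamma_x(E_m)=1$, and the mean duration of the step is $\Gamma_x(T_m)$. The probability that the step leaves through the port $\Omega\subset Z$ in direction $\pm$ is $\Gamma_x(E_m^\pm1_\Omega)$.

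\begin{lemma}\label{lem:mix}
We have $E_m^\pm\leq C\int E_m^\pm\,d\mu$ and $T_m\leq C\int T_m\,d\mu$. On any zone, $G_m$ has a unique stationary law $\pi_m$, and
\begin{gather}
\pi_m\geq c\mu,\qquad\Gamma_x\geq c\,t_x\,\mu,\qquad c\leq t_xe_m\leq C,\label{eq:lower}\\
\osc_Zu\leq C\|G_mu\|,\qquad
\Bigl|\Gamma_x(\chi)-\frac{\pi_m(\chi)}{\pi_m(E_m)}\Bigr|\leq C\|\chi\|.\label{eq:erg}
\end{gather}
Moreover, for bounded $\chi$ there is $w$ such that
\begin{equation}\label{eq:poisson}
-G_mw=\chi-\pi_m(\chi),\qquad\|w\|\leq C\|\chi\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be a $0$-cell or a union of two touching $0$-cells. Since $U$ is connected and $K$ is bounded below near $0$, some iterate of the kernel $K(x-y)$ on $U$ is bounded below. Consider any process whose jump kernel on $U$ dominates $K(x-y)\,d\mu(y)$ and whose total rate, including killing, is at most $C$. Then its law at time $1$, restricted to paths that stay in $U$, dominates $c\mu|_U$.

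Apply this to a $0$-cell $Q$ adjacent to $\Omega^0$. The functions $h(y)=\PP_y(Y_H\in\Omega^\pm)$ and $h(y)=\E_yH$ are non-negative and superharmonic on $Q$, so $h\geq c\int_Qh\,d\mu$ almost everywhere on $Q$. Let $I$ be the sum of $\int_Qh\,d\mu$ over the two such cells. On $\Omega^0$ the function $\int K(\cdot-y)h(y)\,d\mu(y)$ is at most $CI$, and its integral is at least $cI$. This proves the first statement.

Taking $U=Z$ gives Doeblin's condition for $G_m$. It yields $\pi_m\geq c\mu$ and exponential mixing, uniformly in $m$, and hence~\eqref{eq:poisson} and the first part of~\eqref{eq:erg}. For the killed process, a shift of time by one gives $\Gamma_x\geq ct_x\mu$. Together with $\Gamma_x(E_m)=1$ and $E_m\leq Ce_m$, this proves~\eqref{eq:lower}.

If $\pi_m(\chi)=0$, then $\Gamma_x(\chi)=w(x)-\Gamma_x(E_mw)$, so $|\Gamma_x(\chi)|\leq C\|\chi\|$. For general $\chi$, apply this to $\chi-E_m\pi_m(\chi)/\pi_m(E_m)$.
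\end{proof}

An excursion from $\Omega^0$ in $S_{m+1}$ is an excursion in $S_m$, continued if it ends in one of the other two ports of $S_m$. Thus, with $H$ and $\Omega^\sigma$ now referring to $S_{m+1}$,
\begin{align}
J^\sigma_{m+1}(x,\cdot)&=1_{\{\sigma=0\}}J_m^0(x,\cdot)+\sum_\pm\int J_m^\pm(x,dy)\,\PP_y(Y_H\in\cdot\cap\Omega^\sigma),\label{eq:recJ}\\
T_{m+1}(x)&=T_m(x)+\sum_\pm\int J_m^\pm(x,dy)\,\E_yH.\label{eq:recT}
\end{align}

\begin{lemma}\label{lem:apriori}
From any point in the zone of one of the three junctions between the $m$-cells of $S_{m+1}$, each port of $S_{m+1}$ is reached first with probability at least $c$. Consequently
\begin{equation}\label{eq:decay}
E^\pm_{m+1}\geq cE_m,\qquad E_{m+1}\leq(1-c)E_m.
\end{equation}
\end{lemma}

\begin{proof}
For one of the two directions $\sigma=\pm$ we have $\int E_m^\sigma\,d\mu\geq e_m/2$. By~\eqref{eq:lower}, an $m$-step from a junction goes in direction $\sigma$ through either prescribed cell with probability at least $c$. One of the two cells then leads to a corner of $S_{m+1}$, and the other leads to the next junction around the central hole. So every corner can be reached by at most three such steps. Now~\eqref{eq:decay} follows from~\eqref{eq:recJ}.
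\end{proof}

The escape rates therefore decay geometrically, so that a step reaches equilibrium in its zone long before it leaves. From now on $\theta\in(r,1)$ is a constant that may increase from line to line, and $\pi_m$ refers to a junction unless we say otherwise.

\begin{lemma}\label{lem:conv}
There are a probability measure $\pi$ on the zone of a junction and a bounded $\phi\geq0$ on $\Omega^0$, with $\int\phi\,d\mu=1$, such that the following holds. If
\begin{equation}\label{eq:defp}
p=\frac{\pi(\phi\,1_{\mathrm{left\ port}})}{\pi(\phi)},\qquad q=1-p,
\end{equation}
then $0<p<1$, the sequence $e_m/r^m$ has a finite positive limit, and
\begin{equation*}
\|\pi_m-\pi\|_{TV}\leq C\theta^m,\qquad
E_m^+=(q+O(\theta^m))\,e_m\phi,\qquad E_m^-=(p+O(\theta^m))\,e_m\phi.
\end{equation*}
\end{lemma}

\begin{proof}
By~\eqref{eq:recJ}, $\|G_{m+1}-G_m\|\leq Ce_m\leq C\theta^m$. With $w$ as in~\eqref{eq:poisson} we have
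\begin{equation*}
\pi_{m+1}(\chi)-\pi_m(\chi)=\pi_{m+1}\bigl((G_{m+1}-G_m)w\bigr).
\end{equation*}
So $\pi_m$ converges at the stated rate to some $\pi\geq c\mu$.

On the zone of a junction, $\PP_y(Y_H\in\Omega^\sigma)$ has the form $\Gamma_y(\chi)$ with $0\leq\chi\leq E_m$. By~\eqref{eq:erg} it is constant up to $O(e_m)$, and by Lemma~\ref{lem:apriori} it is at least $c$. Hence~\eqref{eq:recJ} gives
\begin{equation}\label{eq:matrix}
E_{m+1}^\sigma(x)=(1+O(e_m))\sum_{\sigma'=\pm}E_m^{\sigma'}(x)\,h_m^{\sigma'\sigma}\qquad(\sigma=\pm),
\end{equation}
with numbers $h_m^{\sigma'\sigma}\in[c,1]$ that do not depend on $x$. Such matrices contract Hilbert's projective metric by a fixed factor~\cite{Bir}. By~\eqref{eq:decay}, the set $\{E_m>0\}$ does not depend on $m$, and $\log(E_m^+/E_m^-)$ is uniformly bounded on it for $m\geq3$. The oscillation of this logarithm is therefore $O(\theta^m)$. In other words,
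\begin{equation*}
E_m^+=(a_m+O(\theta^m))E_m,\qquad\text{where}\quad a_m=e_m^{-1}\int E_m^+\,d\mu.
\end{equation*}
Inserting this in~\eqref{eq:matrix} shows that $E_{m+1}/e_{m+1}=(1+O(\theta^m))E_m/e_m$. So $E_m=(1+O(\theta^m))e_m\phi$ for some bounded $\phi$ of integral one.

Define $p$ by~\eqref{eq:defp}. It lies in $(0,1)$ because $\pi\geq c\mu$. By~\eqref{eq:erg}, the transition probabilities of an $m$-step are within $O(\theta^m)$ of those of the walk in Lemma~\ref{lem:decim} with $a=a_m$, whatever the starting point. That walk moves from a junction to $V_0$ with probability $pb+qa\geq\min(p,q)$, so the absorption probabilities of the two walks also agree up to $O(\theta^m)$. By~\eqref{eq:recJ},
\begin{equation*}
a_{m+1}=a'(a_m)+O(\theta^m),\qquad e_{m+1}/e_m=r'(a_m)+O(\theta^m).
\end{equation*}
The function $\xi\mapsto(\xi-\zeta)/(3+\xi\zeta)$ is bi-Lipschitz on $[-1,1]$, so~\eqref{eq:mobius} gives $a_m=q+O(\theta^m)$. Hence $e_{m+1}/e_m=r+O(\theta^m)$, which completes the proof.
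\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
The statement about the law of a step follows from Lemma~\ref{lem:conv} and~\eqref{eq:erg}, both at a junction and at a corner of $S_M$. Part~(c) follows from Lemma~\ref{lem:apriori}.

For the durations, put $\vartheta_m=\pi(T_m)/\pi(\phi)$. By Lemma~\ref{lem:mix}, $\|T_m\|\leq C\vartheta_m$. So~\eqref{eq:erg} shows that a step from a junction has mean duration $(1+O(\theta^m))\vartheta_m/e_m$. Each such step in $S_{m+1}$ ends at a corner of $S_{m+1}$ with probability $p^2+q^2+O(\theta^m)$. Thus~\eqref{eq:recT} reads
\begin{equation*}
T_{m+1}=T_m+(1+O(\theta^m))\frac{\vartheta_m\,\phi}{p^2+q^2}.
\end{equation*}
Integrating against $\pi$ gives $\vartheta_{m+1}=(r\tau+O(\theta^m))\vartheta_m$, so $\vartheta_m/(r\tau)^m$ has a finite positive limit. The increments of $T_m-\vartheta_m\phi$ are $O(\theta^m\vartheta_m)$, so $T_m/\vartheta_m\to\phi$ uniformly. By~\eqref{eq:erg} again, the mean duration of a step from either kind of zone is $(1+o(1))\vartheta_m/e_m=(s+o(1))\tau^m$ for some $s>0$. This proves~(a).

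The largest mean time in~(b) is finite for each $m$. From $m$ to $m+1$ it increases by at most
\begin{equation*}
\frac{(s+o(1))\tau^m}{p^2+q^2}\leq(2s+o(1))\tau^m.
\end{equation*}
Summing, and using $\tau>2$, gives~(b).

Finally, for $x\in Z_v$, Dynkin's formula along an excursion gives
\begin{multline}\label{eq:dynkin}
G_mu(x)+\sum_\pm\int J_m^\pm(x,dy)\bigl(u(y)-u(x)\bigr)\\
=Lu(x)+\int K(x-y)\,\E_y\!\int_0^HLu(Y_t)\,dt\,d\mu(y),
\end{multline}
where $H$ is the entrance time of the ports of the $m$-cells. The right side has modulus at most $T_m(x)\sup|Lu|$. Since $E_m\leq Cr^m$ and $T_m\leq C(r\tau)^m$, part~(d) follows from~\eqref{eq:erg}.
\end{proof}

\section{Dependence of the limit on the kernel}\label{sec:range}

Nothing proved so far excludes the possibility that~\eqref{eq:defp} always equals $\frac12$. In fact there is no restriction on its value.

\begin{theorem}\label{thm:range}
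For every $p\in(0,1)$ there is an admissible $K\in C_c^\infty(\mathbb R^2)$ with $p(K)=p$. The exponents $\beta$ occurring in Theorem~\ref{thm:main} are exactly those in $(1,\log_25]$.
\end{theorem}

We first record the elementary properties of $p(K)$.

\begin{lemma}\label{lem:cont}
The number $p(K)$ does not depend on the power of $2$ used to shrink the support of $K$. It is continuous along line segments of admissible kernels. The reflected kernel $K(-\bar t\,)$ has parameter $1-p(K)$. If $K$ is even or invariant under this reflection, then $p(K)=\frac12$.
\end{lemma}

\begin{proof}
Another power of $2$ amounts to ports of another fixed size. By Doeblin's condition and~\eqref{eq:decay}, a step that starts in the larger zone at $v$ enters the smaller zone at $v$ with probability $1-o(1)$. So the two kinds of step have the same limiting law.

The proof of Lemma~\ref{lem:conv} gives
\begin{equation*}
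p=\frac{\pi_m(E_m1_{\mathrm{left\ port}})}{\pi_m(E_m)}+O(\theta^m).
\end{equation*}
The constants depend only on an upper bound for $K$ and a lower bound near $0$, so they are uniform along a segment. For fixed $m$ the first term is continuous in $K$, since it is defined by a process on a fixed space with bounded rates and bounded mean hitting times.

The reflection exchanges left and right cells. If $K$ is even then $G_m$ is symmetric with respect to $\mu$, so $\pi$ is uniform and $p=\frac12$.
\end{proof}

\begin{prop}\label{prop:gain}
For each $p_*\in(0,\frac12]$ there is $g>0$ with the following property. If $K_0$ is smooth and admissible and $p(K_0)\in[p_*,1-p_*]$, then there is a smooth admissible $K$ with $p(K)\leq p(K_0)-g$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
The smooth admissible kernels form a convex set. By Lemma~\ref{lem:cont}, the values of $p$ on this set form an interval symmetric about $\frac12$. By Proposition~\ref{prop:gain} its infimum is $0$. As $pq$ ranges over $(0,\frac14]$, $\tau$ ranges over $(2,5]$.
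\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
We may take $K_0$ to be supported in $B(0,\frac12)$. Ports, zones, steps and the notation of Section~\ref{sec:junction} refer to $K_0$ unless we say otherwise. We will choose an integer $j\geq4$, a small $\delta>0$ and a large integer $\ell$, in this order. From now on $C$ and $c$ depend only on $p_*$, while $C_0$ may depend on $K_0$. The symbol $o(1)$ refers to $\ell\to\infty$ and is uniform in the size $M$ introduced below.

Measure length in units of $2^\ell$, mass in units of $3^\ell$ and time in units of $s\tau^\ell$. Cells of side $2^{-k}$ in these units are said to have generation $k$. By Proposition~\ref{prop:step}, for each fixed $k$ the steps of generation $k$ follow the $p$-stream law up to $o(1)$ and have mean duration $(1+o(1))\tau^{-k}$. The ports of a cell of generation $k$ are reached from inside it in mean time at most $2\tau^{-k}$.

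Put $\eta=2^{-j}$. Choose a smooth $\kappa:\mathbb C\to[0,1]$ with $\kappa(\omega t)=\kappa(t)$, equal to $1$ within distance $2\eta$ of $\{1,\omega,\bar\omega\}$ and to $0$ beyond distance $3\eta$. Add to the $K_0$-process \emph{long jumps} from $x$ at rate
\begin{equation*}
\delta\,3^j\,\kappa(y-x)\,d\mu(y).
\end{equation*}
Their total rate is at most $C\delta$. The new process is that of a smooth admissible kernel $K$, whose ports may be taken to be cells of side $4$.

Let $W^+=2^MS$ and $W^-=\omega W^+$. These are the right and left cells of a junction at the origin. Run the $K$-process on $W^+\cup W^-$ from the origin, and stop it when it reaches a \emph{far port}, by which we mean a port for $K$ at one of the four other corners. Let $q_M$ be the probability that it stops in $W^+$, and let $\Gamma$ be its expected occupation measure. By Proposition~\ref{prop:step}(a) for $K$, we have $q_M\to1-p(K)$ as $M\to\infty$.

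Let $Z$ be the zone for $K_0$ at the origin. Let $L^+$ generate the $K$-process confined to $W^+$, and let $f(x)$ be the probability that this confined process reaches a far port before $Z$. Then $L^+f=0$ outside $Z$ and the far ports. Put $\psi=L^+f$ on $Z\cap W^+$. Extend $f$ and $\psi$ to $W^-$ by rotation, and set
\begin{equation*}
u=pf,\quad\chi=p\psi\quad\text{on }W^+,\qquad u=-qf,\quad\chi=-q\psi\quad\text{on }W^-,
\end{equation*}
with $\chi=0$ off $Z$. The expected final value of $u$ is $pq_M-q(1-q_M)=q_M-q$. Short jumps between $W^+$ and $W^-$ stay in $Z$, where $u=0$. Dynkin's formula therefore gives
\begin{equation}\label{eq:balance}
q_M-q=\Gamma(\chi)+I_+-I_-.
\end{equation}
Here $I_+\geq0$ is the expected total increase of $u$ over long jumps from $W^-$ to $W^+$, and $I_-\geq0$ is the expected total decrease over long jumps from $W^+$ to $W^-$.

Let $B$ and $R$ be the unions of the two cells at the origin of side $2$ and of side $4$, respectively. The cells $W^\pm$ are separated by an angle $\pi/3$. So a long jump between them starts and ends within distance $2(1+3\eta)/\sqrt3<\sqrt3$ of the origin, and hence in $B$.

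Divide the path into \emph{rounds}. A round begins whenever the process is in $B$ and no round is in progress. It ends at the next long jump, or on entering the zone of one of the four outer corners of $R$, whichever comes first. Let $N\geq1$ be the expected number of rounds, and let $F$ be the infimum of $f$ on the zone of the vertex $1$.

Outside $B$ the function $f$ is harmonic for the stopped process. By Lemma~\ref{lem:harnack} below, it changes by at most $CF$ during a round. Its initial value is $0$ and its final value is $1$, so $NF\geq c$. Lemmas~\ref{lem:forward} and~\ref{lem:micro} provide $j$, $\delta$ and $c_1>0$, depending only on $p_*$, for which the right side of~\eqref{eq:balance} is at least $(c_1-o(1))NF$. We fix a large $\ell$ and let $M\to\infty$ to finish the proof.
\end{proof}

\begin{lemma}\label{lem:harnack}
If $\delta\leq c$ and $\ell,M$ are large, then $f\leq CF$ on $\{|x|\leq8\}$ and $f\geq cF$ on $\{\frac18\leq|x|\leq1\}$.
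\end{lemma}

\begin{proof}
We work in $W^+$. For a vertex $v\neq0$ of generation $0$ put $f_v=\inf_{Z_v}f$. With probability at least $c-C\delta$, a step to a prescribed neighbor is completed before any long jump. Hence $f_v\geq c_2f_{v'}$ for neighbors $v,v'\neq0$, where $c_2\in(0,1)$ depends only on $p_*$. From a point with $\frac18\leq|x|\leq1$, the process can likewise reach the zone of $1$ by a bounded number of steps of generation $4$ that avoid $Z$. This gives the lower bound.

For a cell $Q$ of generation $0$, let $f_Q$ be the largest of the $f_v$ over its corners $v\neq0$. Let $d(Q)$ be the largest graph distance from these corners to $1$, along paths that avoid $0$. Then $f_Q\leq c_2^{-d(Q)}F$. Write $F_Q^*$ for the supremum of $f$ within distance $3$ of $Q$. We claim that
\begin{equation}\label{eq:local}
\sup_Qf\leq Cf_Q+(C\delta+o(1))F_Q^*.
\end{equation}
If $Q$ is within distance $1$ of a far port, then a vertex with $f_v=1$ lies at bounded graph distance. So $f_Q\geq c$, and~\eqref{eq:local} holds because $f\leq1$.

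Otherwise, the $K_0$-generator applied to $f$ has modulus at most $C\delta F_Q^*$ on $Q$ and its neighbors, except on $Z$. Stopping at the ports of $Q$ shows that $\sup_Qf$ exceeds the supremum over those ports by at most $C\delta F_Q^*$. On $Z$ we have $f=0$. On the other ports the oscillation of $f$ is $o(1)F_Q^*$, by Proposition~\ref{prop:step}(d). This proves~\eqref{eq:local}.

Cells within distance $3$ of each other lie in equal or touching cells of side $4$, so their values of $d$ differ by a bounded amount. Thus the finite number $\Lambda=\max_Qc_2^{d(Q)}\sup_Qf$ satisfies
\begin{equation*}
\Lambda\leq CF+(C\delta+o(1))\Lambda.
\end{equation*}
Hence $\Lambda\leq CF$, which gives the upper bound.
\end{proof}

The next lemma is where the asymmetry of $\kappa$ is used. Long jumps into $W^+$ can start anywhere along a segment, whereas those into $W^-$ can start only near two points.

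\begin{lemma}\label{lem:forward}
One can choose $j$, $\delta$ and $c_1>0$, depending only on $p_*$, so that $I_+-I_-\geq c_1NF$ for large $\ell$ and $M$.
\end{lemma}

\begin{proof}
Let $A\subset W^-$ be the union of the cells of generation $j$ having a corner $v$ on the segment $[-\frac34,-\frac14]$. From a point of such a cell, long jumps land in a cell of generation $j$ at $v+1$ at rate at least $\delta$. By Lemma~\ref{lem:harnack}, each of them increases $u$ by at least $cF$. So $I_+\geq c\delta F\,\Gamma(A)$.

Now consider a long jump from $x\in W^+$ to $y\in W^-$. Then $\arg y\in[\frac{2\pi}3,\pi]$ and $\arg(-x)\in[\pi,\frac{4\pi}3]$, so $y-x$ must be within $3\eta$ of $\omega$ or of $\bar\omega$. In the first case, projecting on the direction $e^{7\pi i/6}$ gives $|x|\leq4\eta$. In the second, projecting on $e^{5\pi i/6}$ gives $|y|\leq4\eta$, and so $|x-e^{i\pi/3}|\leq7\eta$. Thus $x$ lies in the union $A'$ of the cells of generation $j-4$ at $0$ and at $e^{i\pi/3}$. By Lemma~\ref{lem:harnack}, $I_-\leq C\delta F\,\Gamma(A')$.

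Let $\Gamma^0_x$ be the expected occupation measure of the $K_0$-process started at $x\in B$ and stopped at the zones of the outer corners of $R$. Its mass is at most $C$. We claim that for large $\ell$,
\begin{equation}\label{eq:occ}
\Gamma_x^0(A')\leq C(r\tau)^{-j},\qquad\Gamma_x^0(A)\geq c(r\tau)^{-j}(1+c)^j.
\end{equation}
At any fixed generation, the expected numbers of visits to the vertices converge to those of the absorbed $p$-stream walk. It is therefore enough to count visits of that walk.

By the remark following Lemma~\ref{lem:decim}, the walk of generation $k$ visits $0$ and $e^{i\pi/3}$ at most $Cr^{-k}$ times on average, from any starting vertex. The same is true of their neighbors, because a visit to a neighbor is followed by a visit to the vertex itself with probability at least $c$. Taking $k=j-4$ and multiplying by the mean duration of a step gives the first bound.

For the second, the zone $Z$ is reached from $x$ with probability at least $c$. Let $\Sigma_k$ be the expected number of visits to $[-\frac34,-\frac14]$ by the walk of generation $k$ started at $0$. Then $\Sigma_2\geq c$. In passing to generation $k+1$, the visits to the old vertices are multiplied by $1/r$. In addition, each old visit is followed with probability at least $c$ by a visit to a new vertex of the segment. So $\Sigma_{k+1}\geq(r^{-1}+c)\Sigma_k$. A step of generation $j$ from a vertex of the segment stays in $A$, and~\eqref{eq:occ} follows.

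A round is this stopped $K_0$-process, interrupted by a long jump with probability at most $C\delta$. Its mean time in $A'$ is at most $\Gamma_x^0(A')$, and its mean time in $A$ is at least $\Gamma_x^0(A)-C\delta$. All time spent in $A\cup A'\subset B$ belongs to rounds. Hence
\begin{equation*}
I_+-I_-\geq\delta NF\Bigl((r\tau)^{-j}\bigl(c(1+c)^j-C\bigr)-C\delta\Bigr).
\end{equation*}
Since $r\tau\leq3$, we can choose $j$ large and then $\delta$ small, depending only on $p_*$.
\end{proof}

\begin{lemma}\label{lem:micro}
With $j$ and $\delta$ fixed as above, $\Gamma(\chi)=o(1)NF$.
\end{lemma}

\begin{proof}
The quantity $\Gamma(\chi)$ does not depend on the units, so we return to those of Section~\ref{sec:junction}. The long jumps then have rate at most $C_0\tau^{-\ell}$. Each round contains on average at most $C$ $\ell$-steps from $Z$. So~\eqref{eq:lower} gives $t:=\Gamma(Z)\leq C_0Nr^{-\ell}$.

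Let $G'$ generate the stopped $K$-process observed only while it is in $Z$. An excursion from $Z$ is accounted for by $G_\ell$ unless it completes an $\ell$-step or contains a long jump. Hence
\begin{equation*}
\|G'-G_\ell\|\leq C_0\bigl(e_\ell+\tau^{-\ell}\|T_\ell\|\bigr)\leq C_0r^\ell.
\end{equation*}
Take $w$ from~\eqref{eq:poisson} with $m=\ell$. Since $\Gamma(-G'w)=w(0)$, where the integral is over $Z$,
\begin{equation}\label{eq:average}
|\Gamma(\chi)-t\,\pi_\ell(\chi)|\leq C_0(1+tr^\ell)\|\chi\|\leq C_0N\|\chi\|.
\end{equation}

Fix an integer $i\geq1$ and let $m=\ell-i$. We apply~\eqref{eq:dynkin} to $f$ and the $K_0$-process confined to $W^+$. By Lemma~\ref{lem:harnack}, on $B\cap W^+$ the generator of that process and $L^+$ differ by at most $C_0\tau^{-\ell}F$ when applied to $f$. Since $f=0$ on $Z$, we get
\begin{equation*}
\psi(x)=\sum_\pm\int J_m^\pm(x,dy)f(y)+O\bigl(\tau^{-\ell}(r\tau)^mF\bigr).
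\end{equation*}
By Proposition~\ref{prop:step}(d), $f$ is constant up to $C_0r^mF$ on each of the two zones that occur here. Lemma~\ref{lem:conv} then gives a number $b\in[0,C_0r^mF]$ such that
\begin{equation*}
\|\psi-b\phi\|\leq C_0F\bigl(r^m\theta^m+r^\ell(r\tau)^{-i}\bigr).
\end{equation*}
The main term $b\phi$ contributes nothing to $\pi(\chi)$, because~\eqref{eq:defp} says that
\begin{equation*}
p\,\pi(\phi1_{\mathrm{right\ port}})=q\,\pi(\phi1_{\mathrm{left\ port}}).
\end{equation*}
Using $\|\pi_\ell-\pi\|_{TV}\leq C_0\theta^\ell$ in~\eqref{eq:average}, we conclude that
\begin{equation*}
|\Gamma(\chi)|\leq C_0NF\bigl(r^{-i}\theta^{\ell-i}+(r\tau)^{-i}\bigr).
\end{equation*}
Let $\ell\to\infty$ and then $i\to\infty$.
\end{proof}

\end{document}
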